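\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ec}{\bar\varepsilon_c}
\newcommand{\ed}{\bar\varepsilon_d}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for\\ Federated Bilevel Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated bilevel performative prediction, clients jointly solve a nested learning problem whose data react to the deployed model. The main theorem of Qian, Liu, Cao, Zhao and Lam says that their algorithm FBi-SGD approaches the performatively stable point at the mean-square rate $\cO(1/r)$, and almost surely, when this reaction is weak. We give a short, self-contained proof. A noiseless step contracts a weighted sum of three unsquared distances, a communication round is one such step plus an error, and an auxiliary sequence absorbs the error. Both conclusions then follow from one scalar inequality. The proof covers local steps, partial participation, projection, biased estimates and client-specific sensitivities. It gives an explicit sensitivity threshold and needs no third derivatives.
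\end{abstract}

\section{Introduction}

A deployed predictor can change the data on which it is later trained. Perdomo \textit{et al}.~\cite{perdomo} called a model performatively stable if it is optimal for the distribution that it induces. Lu~\cite{lu} carried this notion over to bilevel problems, where both the upper-level (UL) and the lower-level (LL) data respond to decisions. Qian \textit{et al}.~\cite{qian} treated the federated case. Their method, FBi-SGD, updates a UL variable $x$, an LL variable $y$ and an auxiliary variable $v$ in a single loop. Its convergence \cite[Theorem~2]{qian} is the subject of this paper.

The original analysis has fourteen lemmas. It solves a coupled system for three client drifts, derives three mean-square descent inequalities, and then checks the signs of five composite coefficients. The underlying difficulty is that $y$ and $v$ chase targets that move with the noisy variable $x$.

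This difficulty is familiar in stochastic approximation (Table~\ref{tab}). The simplest treatment we know that attains $\cO(1/r)$ with merely Lipschitz targets is due to Chandak~\cite{chandak}. Following Bravo and Cominetti~\cite{bravo}, he subtracts an averaged noise from the slow iterate. He then balances two coupled mean-square recursions inside an induction that keeps the moments bounded. His theorem concerns two unprojected sequences with unbiased noise, so it does not apply to FBi-SGD as it stands.

We borrow the noise averaging, but apply it to the whole vector $(x,y,v)$. The coupling between the levels then becomes a deterministic question, which the triangle inequality settles.

\begin{table}[ht]
\centering\small
\caption{Analyses of coupled stochastic iterations under strong monotonicity.}\label{tab}
\begin{tabular}{llll}
\toprule
Analysis & Setting & Extra smoothness & Rate\\
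\midrule
Shen and Chen~\cite{shen} & several sequences & smooth targets & $\cO(1/r)$\\
Huang \textit{et al}.~\cite{huang} & several sequences & none & $\tilde\cO(1/r)$, fixed horizon\\
Chandak~\cite{chandak} & two sequences & none & $\cO(1/r)$\\
Qian \textit{et al}.~\cite{qian} & FBi-SGD & third derivatives & $\cO(1/r)$\\
This paper & FBi-SGD & none & $\cO(1/r)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}
\begin{itemize}[leftmargin=12pt]
\item \textbf{A simpler proof.} Performativity, federation, the bilevel coupling and the noise are each handled once, and separately. There is no mean-square analysis of individual levels, no system of drift inequalities and no preliminary uniform moment bound. The only outside results used are the implicit function theorem, Banach's fixed-point theorem, and the almost sure convergence of nonnegative supermartingales.
\item \textbf{An explicit condition under fewer assumptions.} One inequality on the averaged sensitivities gives both a unique stable point and convergence to it. We do not need second derivatives of the UL loss, third derivatives of the LL loss, or a bound on the UL gradient in $x$.
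\item \textbf{A precise statement.} At three points the wording of \cite{qian} is looser than what its proof uses. Remark~\ref{rem:reading} gives our reading, and Appendix~\ref{app:examples} shows that the literal alternatives fail.
\end{itemize}

\section{Federated Bilevel Performative Prediction}

There are $M$ clients, with weights $p_i>0$ summing to one. Client $i$ has a UL loss $f_i(x,y;\xi)$ and an LL loss $g_i(x,y;\zeta)$, where $x\in\R^{d_1}$ and $y\in\R^{d_2}$. When a pair $(u,q)\in\R^{d_1}\times\R^{d_2}$ is deployed, the client sees data $\xi\sim\mathcal C_i(q)$ and $\zeta\sim\mathcal D_i(u)$. Vectors carry the Euclidean norm and matrices the operator norm.

\subsection{Problem Formulation}
The LL response and the decoupled risk under the deployment $u$ are
\begin{align*}
y^*(x,u)&=\argmin_y\sum_i p_i\,\E_{\zeta\sim\mathcal D_i(u)}\,g_i(x,y;\zeta),\qquad y^*(x):=y^*(x,x),\\
\Phi_u(x)&=\sum_i p_i\,\E_{\xi\sim\mathcal C_i(y^*(u))}\,f_i(x,y^*(x,u);\xi).
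\end{align*}
We call $x_s$ \emph{federated bilevel performatively stable} (FBPS) if it minimizes $\Phi_{x_s}$.

Only five expected derivatives will appear:
\begin{align*}
(a_i,b_i)(x,y;q)&=\E_{\xi\sim\mathcal C_i(q)}\,(\nabla_xf_i,\ \nabla_yf_i)(x,y;\xi),\\
(m_i,J_i,Q_i)(x,y;u)&=\E_{\zeta\sim\mathcal D_i(u)}\,(\nabla_yg_i,\ \nabla^2_{xy}g_i,\ \nabla^2_{yy}g_i)(x,y;\zeta).
\end{align*}
Dropping the index $i$ means averaging with the weights $p_i$, so that $a=\sum_ip_ia_i$. As in \cite{qian}, differentiation commutes with expectation under any fixed one of these distributions.

\subsection{Theoretical Assumptions}
\begin{assumption}\label{a1}
In the Wasserstein-1 distance, $\mathcal C_i$ is $\varepsilon_{i,c}$-Lipschitz and $\mathcal D_i$ is $\varepsilon_{i,d}$-Lipschitz. We write $\ec=\sum_ip_i\varepsilon_{i,c}$ and $\ed=\sum_ip_i\varepsilon_{i,d}$.
\end{assumption}
\begin{assumption}\label{a2}
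There are $\gamma_f,\gamma_g>0$ such that every $\Phi_u$ is $\gamma_f$-strongly convex and $Q_i\succeq\gamma_gI$ everywhere.
\end{assumption}
\begin{assumption}\label{a3}
The five derivatives above are $L$-Lipschitz in the sample. Their expectations $a_i,b_i,m_i,J_i,Q_i$ are $L$-Lipschitz in $x$ and in $y$.
\end{assumption}
\begin{assumption}\label{a4}
$\|b_i\|\le C_f^y$ everywhere.
\end{assumption}
Here $L$ may be taken to be the largest of the corresponding constants in \cite{qian}. We put $\kappa=L/\gamma_g$ and $\iota=C_f^y/\gamma_g$. Then $\|Q^{-1}b\|\le\iota$. Also $\|J_i\|,\|Q_i\|\le L$, because these matrices are derivatives of $m_i$.

\section{Existence and Uniqueness of the FBPS Point}

Implicit differentiation of $m(x,y^*(x,u);u)=0$ in $x$ gives
\begin{equation}\label{eq:hyper}
\nabla\Phi_u(x)=a-JQ^{-1}b,\qquad\text{evaluated at } y=y^*(x,u),\ q=y^*(u).
\end{equation}
Let $h(x)$ and $v^*(x)$ be the values of $\nabla\Phi_u(x)$ and of $Q^{-1}b$ in \eqref{eq:hyper} when $u=x$. Recall that a map $\varphi$ is $\gamma$-strongly monotone if $\langle\varphi(t)-\varphi(t'),t-t'\rangle\ge\gamma\|t-t'\|^2$ for all $t,t'$.

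\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a4} hold, and suppose that
\begin{equation}\label{eq:delta}
\delta:=L(1+\kappa)\big[\kappa(\ec+\ed+\ec\ed)+\iota(1+\kappa)\ed\big]<\gamma_f.
\end{equation}
Then the retraining map $R(u)=\argmin\Phi_u$ is a contraction with factor $\delta/\gamma_f$, so there is exactly one FBPS point $x_s$. Moreover, $h(x_s)=0$ and $h$ is $(\gamma_f-\delta)$-strongly monotone.
\end{theorem}

The proof is in Appendix~\ref{app:thm1}.

\begin{remark}
Define positive constants by $2\delta/\gamma_f=A_c\ec+A_d\ed+A_{cd}\ec\ed$. Then $A_c\ec+A_d\ed+A_{cd}\ec\ed\le1$ implies \eqref{eq:delta}. This is the form of the condition in \cite{qian}, for both uniform and heterogeneous sensitivities.
\end{remark}

\section{Federated Bilevel Performative Prediction Algorithm}

\subsection{Federated Bilevel Stochastic Gradient Descent (FBi-SGD)}
We restate the algorithm of \cite{qian} for the stacked variable $z=(x,y,v)$. Set
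\[
H_i(z)=(a_i-J_iv,\ \ m_i,\ \ Q_iv-b_i),\qquad\text{evaluated at }(u,q)=(x,y),
\]
and call the three blocks of the average $H^x,H^y,H^v$. By construction,
\begin{equation}\label{eq:manifold}
H(x,y^*(x),v^*(x))=(h(x),0,0).
\end{equation}
Let $\cZ=\{z:\|v\|\le\iota\}$, and let $\cP$ be the projection onto $\cZ$. It changes only $v$ and is nonexpansive. The target is $z_s=(x_s,y^*(x_s),v^*(x_s))\in\cZ$. The starting point $z_0$ is arbitrary, and all schedules below are deterministic.

\paragraph{Local update.} In round $r$ the server draws a uniformly random set $S_r$ of clients, of a prescribed positive size, independently of the past and of the data sampling. Each $i\in S_r$ starts from $z_{i,0}=z_r$ and computes
\[
z_{i,k+1}=z_{i,k}-\diag\big(\eta_x^{(c)},\eta_y^{(c)},\eta_v^{(c)}\big)\widehat H_{i,k},\qquad 0\le k<K_r.
\]
Here $\widehat H_{i,k}$ is $H_i(z_{i,k})$ with $a_i,b_i,m_i,J_i,Q_i$ replaced by stochastic estimates.

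\paragraph{Aggregation and server update.} The server sets
\[
G_r=\frac1{K_r}\sum_{i\in S_r}\frac{Mp_i}{|S_r|}\sum_{k<K_r}\widehat H_{i,k},\qquad
z_{r+1}=\cP\Big(z_r-K_r\diag\big(\eta_x^{(s)},\eta_y^{(s)},\eta_v^{(s)}\big)G_r\Big).
\]

\begin{assumption}\label{a5}
Conditionally on the past, each of the five estimates at a local step of round $r$ has mean-square error at most $\sigma^2$ and bias of norm at most $\sigma_r=\cO(r^{-1/2})$.
\end{assumption}

\subsection{Convergence of FBi-SGD}

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1}--\ref{a5} and condition \eqref{eq:delta} hold. There is $\rho_0>0$, and for each $\rho\in(0,\rho_0]$ a number $\lambda>0$, with the following property. Suppose that the step sizes of round $r$ satisfy
\begin{gather*}
K_r\big(\eta_x^{(s)},\eta_y^{(s)},\eta_v^{(s)}\big)=\alpha_r(\rho,1,1),\qquad \alpha_r=\cO(1/r),\qquad \alpha_r\ge\frac{3}{\lambda r}\ \text{ for large }r,\\
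\beta_r:=K_r\max\big\{\eta_x^{(c)},\eta_y^{(c)},\eta_v^{(c)}\big\}=\cO(r^{-1/2}).
\end{gather*}
Then
\[
\E\|x_r-x_s\|^2+\E\|y_r-y^*(x_s)\|^2+\E\|v_r-v^*(x_s)\|^2=\cO(1/r),
\]
and $(x_r,y_r,v_r)\to(x_s,y^*(x_s),v^*(x_s))$ almost surely.
\end{theorem}

The proof is in Appendix~\ref{app:thm2}, and $\rho_0,\lambda$ are given in \eqref{eq:weights}. For bounded $K_r$, all six step sizes may be taken of order $1/r$, as in \cite{qian}.

\begin{remark}[Relation to the statement in \cite{qian}]\label{rem:reading}
We read \cite[Theorem~2]{qian} as its proof does.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item \emph{Stability and strong convexity refer to the risk with both distributions frozen.} The displayed definitions in \cite{qian} let $\mathcal C_i$ move with $x$. The proof there, however, takes $x_s$ to be a zero of the hypergradient \eqref{eq:hyper}, which has no derivative of $\mathcal C_i$, and it uses strong convexity at the fixed deployment $x_s$.
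\item \emph{The bias decays.} In \cite{qian} it is bounded by a sequence $\sigma_r$ and is removed at the end by increasing the sample size. Assumption~\ref{a5} states the decay required.
\item \emph{The server steps have the same order $1/r$, with suitable constants.} The statement in \cite{qian} joins them by equality signs, whereas the proof chooses ratios $\eta_y^{(s)}/\eta_x^{(s)}$ and $\eta_v^{(s)}/\eta_x^{(s)}$.
\end{enumerate}
None of the three can be omitted (Appendix~\ref{app:examples}). We have also dropped the assumption that $\nabla_xf_i$ is bounded. By \eqref{eq:hyper} it would make $\nabla\Phi_u$ bounded, which contradicts strong convexity on $\R^{d_1}$.
\end{remark}

\section{Conclusion}
FBi-SGD converges because its noiseless step contracts a Lipschitz measure of the error. Weak performativity is needed only to keep $h$ strongly monotone. Local steps and client sampling only add an error with small mean and controlled variance. Treating these facts separately removes most of the bookkeeping, together with the higher-order smoothness assumptions.

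\begin{thebibliography}{99}\small
\bibitem{bravo} M.~Bravo and R.~Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. arXiv:2208.04193, 2022.
\bibitem{chandak} S.~Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375, 2025.
\bibitem{chen} Z.~Chen, S.~T.~Maguluri, S.~Shakkottai and K.~Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. \emph{NeurIPS}, 2020.
\bibitem{cothren} L.~Cothren, F.~Bullo and E.~Dall'Anese. Online feedback optimization and singular perturbation via contraction theory. arXiv:2310.07966, 2023.
\bibitem{dagreou} M.~Dagr\'eou, P.~Ablin, S.~Vaiter and T.~Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. \emph{NeurIPS}, 2022.
\bibitem{dx} D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with decision-dependent distributions. \emph{Mathematics of Operations Research}, 2023.
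\bibitem{huang} Y.~Huang, Z.~Wu, S.~Ma and Q.~Ling. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: Theories and applications. arXiv:2410.13743, 2024.
\bibitem{li} J.~Li, S.~Pu, J.~Chen and J.~Wu. Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem. arXiv:2412.00659, 2024.
\bibitem{lu} S.~Lu. Bilevel optimization with coupled decision-dependent distributions. \emph{ICML}, PMLR 202:22758--22789, 2023.
\bibitem{mendler} C.~Mendler-D\"unner, J.~Perdomo, T.~Zrnic and M.~Hardt. Stochastic optimization for performative prediction. \emph{NeurIPS}, 2020.
\bibitem{perdomo} J.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner and M.~Hardt. Performative prediction. \emph{ICML}, 2020.
\bibitem{qian} L.~Qian, C.~Liu, X.~Cao, J.~Zhao and K.-Y.~Lam. Federated bilevel performative prediction. \emph{ICML}, 2026. arXiv:2606.19734.
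\bibitem{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem{shen} H.~Shen and T.~Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.
\bibitem{singh} R.~Singh, V.~S.~Borkar and E.~Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.
\bibitem{yang} Y.~Yang, P.~Xiao and K.~Ji. SimFBO: Towards simple, flexible and communication-efficient federated bilevel learning. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Related Works}

\subsection{Performative Prediction}
The contraction argument behind Theorem~\ref{thm1} is that of Perdomo \textit{et al}.~\cite{perdomo}. Its bilevel sensitivity estimates go back to Lu~\cite{lu} and also appear in \cite{qian}; we reprove what we need. Treating the distribution shift as a small perturbation of a static gradient is the approach of \cite{mendler,dx}.

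\subsection{Federated and Bilevel Optimization}
The single-loop update of $(x,y,v)$ is used in SOBA~\cite{dagreou}, and its federated, projected form in SimFBO~\cite{yang}. Weighing a slow error against fast tracking errors, as in Lemma~\ref{lem:descent}, is a standard device of singular perturbation theory. See \cite{cothren} for a version based on contraction, and \cite{li} for a small-gain analysis of deterministic bilevel methods.

\subsection{Stochastic Approximation}
The sequence \eqref{eq:w} is a projected form of the noise-averaged iterate of \cite{bravo,chandak}. Singh \textit{et al}.~\cite{singh} also average noise through projected auxiliary sequences. Our potential $\Psi_r$ serves the same purpose as the Moreau envelope in \cite{chen}, which is to make a nonsmooth error measure usable under noise. The last step is an elementary case of the argument of Robbins and Siegmund~\cite{rs}. We claim none of these devices as new. Our contribution is the short proof obtained by combining them.

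\section{Preliminaries}

Integrating over couplings shows that the means of an $L$-Lipschitz function under two distributions differ by at most $L$ times their Wasserstein-1 distance. Hence
\begin{equation}\label{eq:shift}
a,b\ \text{ are $L\ec$-Lipschitz in $q$},\qquad m,J,Q\ \text{ are $L\ed$-Lipschitz in $u$},
\end{equation}
and the same holds for each client with its own sensitivities.

Next, let $\varphi$ be $\gamma$-strongly monotone and let $\tilde\varphi$ be any map. If $\varphi(t)=0=\tilde\varphi(t')$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:zeros}
\gamma\|t-t'\|\le\|\varphi(t')-\tilde\varphi(t')\|.
\end{equation}
We apply this to $y\mapsto m(x,y;u)$, and to $v\mapsto Qv-b$ for any two values $(Q,b)$ and $(Q',b')$ of the averaged derivatives:
\begin{align}
\|y^*(x,u)-y^*(x',u')\|&\le\kappa\|x-x'\|+\kappa\ed\|u-u'\|,\label{eq:y}\\
\gamma_g\|Q^{-1}b-Q'^{-1}b'\|&\le\|b-b'\|+\iota\|Q-Q'\|.\label{eq:v}
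\end{align}

\begin{lemma}\label{lem:lip}
Under Assumptions \ref{a1}--\ref{a4} there is $\Lambda\ge\max\{1,\gamma_g\}$ such that $y^*(\cdot)$, $v^*$ and $h$ are $\Lambda$-Lipschitz, and
\[
\|H_i(z')-H_i(z)\|\le\Lambda\|z'-z\|\qquad\text{for all $i$, all $z\in\cZ$ and all $z'$, in $\cZ$ or not.}
\]
\end{lemma}
\begin{proof}
By Assumption~\ref{a3} and \eqref{eq:shift}, the five expected derivatives are Lipschitz in all their arguments. The products in $H_i$ satisfy $\|Q_i'v'-Q_iv\|\le L\|v'-v\|+\iota\|Q_i'-Q_i\|$ when $\|v\|\le\iota$, and likewise for $J_i$. This proves the claim for $H_i$. The claims for $y^*$, $v^*$ and $h$ follow in turn from \eqref{eq:y}, \eqref{eq:v} and \eqref{eq:manifold}.
\end{proof}

\section{Existence and Uniqueness of the FBPS Point (Proof of Theorem~\ref{thm1})}\label{app:thm1}

\begin{proof}
Fix $x$, and move $u$ by a distance $t$ in \eqref{eq:hyper}. By \eqref{eq:y}, $y$ moves by at most $\kappa\ed t$ and $q$ by at most $\kappa(1+\ed)t$. By Assumption~\ref{a3} and \eqref{eq:shift}, each of $a,b$ moves by at most $\delta_1t$ and each of $J,Q$ by at most $\delta_2t$, where
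\[
\delta_1=L\kappa(\ec+\ed+\ec\ed),\qquad \delta_2=L(1+\kappa)\ed.
\]
By \eqref{eq:v}, $Q^{-1}b$ moves by at most $(\delta_1+\iota\delta_2)t/\gamma_g$. So $a-JQ^{-1}b$ moves by at most $(1+\kappa)(\delta_1+\iota\delta_2)t=\delta t$. That is,
\begin{equation}\label{eq:sens}
\|\nabla\Phi_u(x)-\nabla\Phi_{u'}(x)\|\le\delta\|u-u'\|.
\end{equation}
Now \eqref{eq:zeros} gives $\gamma_f\|R(u)-R(u')\|\le\delta\|u-u'\|$. By Banach's theorem $R$ has a unique fixed point $x_s$, and $h(x_s)=\nabla\Phi_{x_s}(x_s)=0$. Finally, write
\[
h(x)-h(x')=[\nabla\Phi_x(x)-\nabla\Phi_x(x')]+[\nabla\Phi_x(x')-\nabla\Phi_{x'}(x')].
\]
By strong convexity and \eqref{eq:sens}, its inner product with $x-x'$ is at least $(\gamma_f-\delta)\|x-x'\|^2$.
\end{proof}

The formula for $\delta$ is used only to obtain \eqref{eq:sens}. Both theorems therefore hold with any $\delta<\gamma_f$ for which \eqref{eq:sens} is true, for example the one obtained by keeping the Lipschitz constants separate. In comparison, the conditions in \cite{qian} force their estimate of this constant below $3\gamma_f/4$.

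\section{Convergence of the FBi-SGD Method (Proof of Theorem~\ref{thm2})}\label{app:thm2}

\paragraph{Proof roadmap.}
Appendix~\ref{app:round} shows that $G_r$ is a nearly unbiased estimate of $H(z_r)$. Appendix~\ref{app:descent} shows that a noiseless step contracts a Lipschitz function $V$. Appendix~\ref{app:whole} combines the two facts, with no further reference to clients or levels.

Throughout, $\E_r$ denotes expectation given the history before round $r$, and $N_r=1+\|z_r-z_s\|$. The letter $C$ denotes deterministic constants that do not depend on $r$. With $D=\diag(\rho,1,1)$ acting blockwise, the server update is $z_{r+1}=\cP(z_r-\alpha_rDG_r)$.

\subsection{Bounds of Client Drifts and Aggregated Estimations}\label{app:round}

\begin{lemma}\label{lem:round}
We have $\E_r\|G_r\|^2\le CN_r^2$ for $r\ge0$, and $\|\E_rG_r-H(z_r)\|\le C(\beta_r+\sigma_r)N_r$ for $r\ge1$.
\end{lemma}
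\begin{proof}
For the analysis, let every client run its local steps, whether or not it is selected. Write $|X|=(\E_r\|X\|^2)^{1/2}$. Fix $i$ and put $n_k=1+|z_{i,k}-z_s|$, so that $n_0=N_r$. Assumption~\ref{a5} and Lemma~\ref{lem:lip} with $z=z_s$ give $|\widehat H_{i,k}|\le Cn_k$. Hence $n_{k+1}\le(1+C\beta_r/K_r)n_k$, and so $n_k\le e^{C\beta_r}N_r\le CN_r$. It follows that
\[
|\widehat H_{i,k}|\le CN_r,\qquad |z_{i,k}-z_r|\le C\beta_rN_r.
\]
The first bound gives $|G_r|\le CN_r$. For $r\ge1$ we have $z_r\in\cZ$, so the second bound and Lemma~\ref{lem:lip} give
\[
\|\E_r\widehat H_{i,k}-H_i(z_r)\|\le C\sigma_rn_k+\Lambda|z_{i,k}-z_r|\le C(\beta_r+\sigma_r)N_r.
\]
Each client is selected with probability $|S_r|/M$. Thus $\E_rG_r=K_r^{-1}\sum_{i,k}p_i\,\E_r\widehat H_{i,k}$, and averaging the last display finishes the proof.
\end{proof}

In particular, every $z_r$ has a finite second moment.

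\subsection{Descent Lemma of the Noiseless Step}\label{app:descent}

Let $\mu=\frac12\min\{\gamma_g,\gamma_f-\delta\}$, and define
\begin{equation}\label{eq:weights}
\omega_y=1+\frac\Lambda\mu,\qquad \omega_x=\frac{1+(1+\omega_y)\Lambda^2}{\mu},\qquad \rho_0=\frac1{\omega_x\omega_y},\qquad \lambda=\frac\rho{\omega_x}.
\end{equation}
Since $\Lambda\ge\max\{1,\mu\}$, we have $\omega_x\ge\omega_y\ge2$ and $\omega_x\ge1+2\Lambda$. In particular $\rho,\lambda\le\frac12$. Put
\[
V(z)=\omega_xe_x+\omega_ye_y+e_v,\qquad e_x=\|x-x_s\|,\quad e_y=\|y-y^*(x)\|,\quad e_v=\|v-v^*(x)\|.
\]
By Lemma~\ref{lem:lip}, $V$ is Lipschitz with some constant $L_V\ge1$, and
\begin{equation}\label{eq:dominate}
\|z-z_s\|\le(1+2\Lambda)e_x+e_y+e_v\le V(z).
\end{equation}

\begin{lemma}\label{lem:descent}
For $z\in\cZ$ and $0<\alpha\le\mu/\Lambda^2$, the point $z^+=\cP(z-\alpha DH(z))$ satisfies $V(z^+)\le(1-\lambda\alpha)V(z)$.
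\end{lemma}
\begin{proof}
Let $\varphi$ be $2\mu$-strongly monotone and $\Lambda$-Lipschitz, with $\varphi(t^*)=0$. For $0<s\le\mu/\Lambda^2$,
\[
\|t-s\varphi(t)-t^*\|\le\sqrt{1-4s\mu+s^2\Lambda^2}\,\|t-t^*\|\le(1-s\mu)\|t-t^*\|.
\]
We apply this to $h$ with $s=\rho\alpha$, and to $H^y(x,\cdot,v)$ and $H^v(x,y^*(x),\cdot)$ with $s=\alpha$. Their zeros are $x_s$, $y^*(x)$ and $v^*(x)$. The $y$-step uses exactly the second map. The other two directions differ from their maps by
\[
\|H^x(z)-h(x)\|\le\Lambda(e_y+e_v),\qquad \|H^v(z)-H^v(x,y^*(x),v)\|\le\Lambda e_y.
\]
The projection cannot increase the distance to $v^*(x)$, since $\|v^*(x)\|\le\iota$. With $e=e_x+e_y+e_v$ we also have $\|x^+-x\|\le\rho\alpha\Lambda e$, so each of the targets $y^*(x),v^*(x)$ moves by at most $\rho\alpha\Lambda^2e$. The triangle inequality now bounds the errors at $z^+$:
\begin{align*}
e_x^+&\le(1-\rho\alpha\mu)e_x+\rho\alpha\Lambda(e_y+e_v),\\
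e_y^+&\le(1-\alpha\mu)e_y+\rho\alpha\Lambda^2e,\\
e_v^+&\le(1-\alpha\mu)e_v+\alpha\Lambda e_y+\rho\alpha\Lambda^2e.
\end{align*}
Add these with weights $\omega_x,\omega_y,1$, and use $\mu\omega_y-\Lambda=\mu$ and $(1+\omega_y)\Lambda^2=\mu\omega_x-1$:
\[
\frac{V(z^+)-V(z)}{\alpha}\le-\rho\mu\omega_xe_x-(\mu-\rho\Lambda\omega_x)(e_y+e_v)+\rho(\mu\omega_x-1)e.
\]
The condition $\rho\le\rho_0$ says exactly that $\mu-\rho\Lambda\omega_x\ge\rho\mu\omega_x$. So the right side is at most $-\rho e\le-\lambda V(z)$.
\end{proof}

\subsection{Convergence of the Whole Sequence}\label{app:whole}

Since $V$ is not smooth, centered noise need not average out inside it. We therefore evaluate $V$ along a second sequence, which follows the noiseless direction and is pulled slowly towards $z_r$.

\begin{proof}[Proof of Theorem~\ref{thm2}]
Choose $r_0\ge1$ such that $3/(\lambda r)\le\alpha_r\le\mu/\Lambda^2\le1$ for all $r\ge r_0$. For these $r$, Lemmas \ref{lem:lip} and \ref{lem:round} show that the error $\Delta_r=D(G_r-H(z_r))$ satisfies
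\[
\E_r\|\Delta_r\|^2\le CN_r^2,\qquad \|\E_r\Delta_r\|^2\le C\alpha_rN_r^2.
\]
Define $w_r\in\cZ$ and $d_r=z_r-w_r$ by $w_{r_0}=z_{r_0}$ and
\begin{equation}\label{eq:w}
w_{r+1}=\cP\big(w_r-\alpha_rDH(z_r)+\alpha_rd_r\big).
\end{equation}

\emph{The two sequences stay close.} Since $\cP$ is nonexpansive, $\|d_{r+1}\|\le\|(1-\alpha_r)d_r-\alpha_r\Delta_r\|$. Separating mean and variance, and then using convexity of the squared norm, we get
\begin{align}
\E_r\|d_{r+1}\|^2&\le\|(1-\alpha_r)d_r-\alpha_r\E_r\Delta_r\|^2+\alpha_r^2\,\E_r\|\Delta_r\|^2\notag\\
&\le(1-\alpha_r)\|d_r\|^2+C\alpha_r^2N_r^2.\label{eq:d}
\end{align}

\emph{The second sequence descends.} The point $w_{r+1}$ lies within $\alpha_r(1+\Lambda)\|d_r\|$ of the noiseless step $\cP(w_r-\alpha_rDH(w_r))$. With $B=(1+\Lambda)L_V/\lambda\ge1$, Lemma~\ref{lem:descent} therefore gives
\[
V(w_{r+1})\le(1-\lambda\alpha_r)V(w_r)+\lambda\alpha_rB\|d_r\|.
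\]
The right side is a convex combination, so
\begin{equation}\label{eq:V}
V(w_{r+1})^2\le(1-\lambda\alpha_r)V(w_r)^2+\lambda\alpha_rB^2\|d_r\|^2.
\end{equation}

\emph{One inequality gives both conclusions.} Let $\Psi_r=V(w_r)^2+B^2\|d_r\|^2$. By \eqref{eq:dominate}, $\|z_r-z_s\|^2\le2\Psi_r$, and so $N_r^2\le2+4\Psi_r$. Add $B^2$ times \eqref{eq:d} to \eqref{eq:V} and use $\lambda\le\frac12$:
\[
\E_r\Psi_{r+1}\le(1-\lambda\alpha_r)\Psi_r+C\alpha_r^2(1+\Psi_r).
\]
Since $\Psi_{r_0}$ is integrable, so is every $\Psi_r$. Since $\lambda\alpha_r\ge3/r$ and $\alpha_r=\cO(1/r)$, for all large $r$ we have
\begin{equation}\label{eq:final}
\E_r\Psi_{r+1}\le\Big(1-\frac2r\Big)\Psi_r+\frac C{r^2}.
\end{equation}
Multiplying by $r(r-1)$ gives $r(r-1)\E\Psi_{r+1}\le(r-1)(r-2)\E\Psi_r+C$, which telescopes to $\E\Psi_r=\cO(1/r)$. Also by \eqref{eq:final}, $\Psi_r+C/(r-1)$ is a nonnegative supermartingale for large $r$. It converges almost surely, and its limit is zero by Fatou's lemma. As $\|z_r-z_s\|^2\le2\Psi_r$, both claims follow.
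\end{proof}

\section{Necessity of the Conventions in Remark~\ref{rem:reading}}\label{app:examples}

The proofs above do not use this section. Each example has one client, scalar variables and $K_r=1$. Derivatives are exact unless we say otherwise.

\paragraph{(i) Frozen distributions.} Let $g=\frac12(y-x)^2$, and let $\mathcal C(q)$ be the point mass at $\varepsilon q$, with $\varepsilon>0$ arbitrarily small. Take $f=\frac12x^2+\xi$. If $\mathcal C$ moved with $x$ in the definition of stability, the stable point would be $-\varepsilon$. But the iterates converge to $0$ by Theorem~\ref{thm2}.

Now take $f=(\xi/\varepsilon)^2$. The risk with $\mathcal C$ moving is $x^2$ for every $\varepsilon$. Yet $a=b=0$, so every point $(x,x,0)$ is a rest point of the algorithm. Strong convexity of that risk is therefore not enough.

\paragraph{(ii) Decay of the bias.} Let $f=\frac12x^2$ and $g=\frac12y^2$. Give the estimate of $a$ a nonincreasing bias $\sigma_r\ge0$, and let $\eta_x^{(s)}=\theta/(r+r_1)$ with $r_1>\theta>0$. If $x_0=0$, then $-x_{r+1}$ is a combination of $\sigma_0,\dots,\sigma_r$ with nonnegative weights whose sum tends to one. So $|x_{r+1}|\ge(1-o(1))\sigma_r$, and the rate $\cO(1/r)$ forces $\sigma_r=\cO(r^{-1/2})$.

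\paragraph{(iii) Constants in the server steps.} In the previous example with no bias and $x_0\ne0$, the error $x_r^2$ has order $r^{-2\theta}$. So the steps need a lower bound.

They also cannot always be equal. Let $f=\frac12x^2+3\log\cosh y$ and $g=\frac12(y+3x)^2$, with no performativity, and add independent standard Gaussian noise to $a$, $b$ and $m$. Assumptions \ref{a1}--\ref{a5} hold, and $z_s=0$. We show that for $\rho=1$ and any positive $\alpha_r\to0$, the event $z_r\to0$ has probability zero.

In the coordinates $(x,y,-v)$, the Jacobian of $H$ at $0$ is $I+3\Pi$, where $\Pi$ is a cyclic permutation matrix. Split a vector as $d=d_\parallel+d_\perp$, along and orthogonal to $(1,1,1)$. Let $W(d)=-\langle d,\Pi d\rangle=\frac12\|d_\perp\|^2-\|d_\parallel\|^2$. Then
\[
W\big(d-\alpha(I+3\Pi)d\big)=W(d)+\alpha\big(8\|d_\parallel\|^2+\tfrac12\|d_\perp\|^2\big)+\cO(\alpha^2\|d\|^2).
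\]
Take a small ball $U$ around $0$ in the interior of $\cZ$, and a large $n$. Suppose that two runs with the same noise stay in $U$ from round $n$ on and tend to $0$. By continuity of the Jacobian, $W$ of their difference is nondecreasing. It tends to $0$, so it is nonpositive at round $n$.

For fixed future noise, the set of such states $z_n$ thus meets each plane orthogonal to $(1,1,1)$ at most once, and so has measure zero. But $z_n$ has a density on $U$ and is independent of the future noise. A union over $n$ proves the claim.

\section{Limitations}
Like the original result, Theorem~\ref{thm2} needs strong convexity at both levels and step sizes that depend on the problem constants. We have not optimized how the constant in $\cO(1/r)$ depends on the numbers of clients and local steps. Theorem~\ref{thm1} concerns retraining on the pooled risk. The results of \cite{qian} on averaging client-wise minimizers (FBi-RRM) and on the distance to the performative optimum are neither used nor reproved here.

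\end{document}
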